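\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The Price of Asymmetry:\\ A Memory--Activity Tradeoff for the Weight Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network with symmetric weights, Equilibrium Propagation obtains the error derivatives of Recurrent Backpropagation from the activity of the network itself. Attempts to do the same with general weights have been biased, have needed many phases, or have kept a second copy of the weights.

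We prove that one of these costs must be paid. Let $S$ be the information about the weights that is duplicated, either in a side network or through constraints such as symmetry. Let $T$ be the information emitted per neuron and per example. Take a recurrent network of $n$ neurons, a fixed fraction of them outputs, whose weights have a random asymmetric part. If $(S+n)(T+1)=o(n^2)$, then no procedure with one-way synapses estimates the gradient better than by ignoring that part, whatever the neuron model. Conversely, in every contractive network, a side network of $\delta n^2$ bits and an activity $T=O(\delta^{-3}\log(2/\delta))$ give the gradient to any fixed accuracy. Quadratic weight transport is therefore necessary exactly when the activity per neuron stays bounded.
\end{abstract}

\section{Introduction}

Backpropagation sends errors through the transposes of the forward weights. A neuron has no access to the synapses it makes onto other neurons, so their values have to be reproduced somewhere else. This is the \textit{weight transport problem} \citep{grossberg,crick}. \citet{sb2} showed that a network whose dynamics derive from an energy needs no side network: the error derivatives can be read from its own response to a nudge. An energy forces the weights to be symmetric, and they asked for an extension to dynamics without one. The present paper shows what any such extension has to cost.

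Section~\ref{sec:setting} describes the networks and defines \textit{local protocols}, a class of procedures restricted only by the fact that synapses act in one direction. A protocol has two costs, the \textit{transported information} $S$ and the \textit{activity} $T$.

Section~\ref{sec:layer} treats a single layer. We prove a lower bound on the product of $S$ and $T$, and we show that it is attained up to logarithmic factors in wide layers.

Section~\ref{sec:amplify} presents an algorithm that uses forward passes to amplify a very coarse side network. It applies the transpose of an arbitrary square matrix while storing far less than one bit per synapse.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which concerns the gradient of a nonlinear recurrent network. With $\delta n^2$ transported bits, an activity of order $1/\delta$ is necessary, and an activity of order $\delta^{-3}\log(2/\delta)$ is sufficient. In particular, no variant of Equilibrium Propagation with a bounded number of phases of bounded precision can dispense with both weight symmetry and a full-size side network.

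\section{Machine Learning Setting}
\label{sec:setting}

The network has state $s\in\R^n$, receives an input $x\in\R^n$ (biases included) and follows
\begin{equation}
\frac{ds}{dt}=-s+W\rho(s)+x .
\end{equation}
The activation $\rho$ acts on each coordinate. Like $\tanh$, it satisfies $|\rho|\le1$, $0<\rho'\le1$ and $|\rho''|\le1$. We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. The network is \textit{contractive} if $\norm{W}<1$. Its state then converges to a unique fixed point $s^0$.

The objective is $J=\ip{e}{s^0}$, where the \textit{error vector} $e$ vanishes outside the output neurons.\footnote{For the quadratic cost, the gradients for the targets $y$ and $-y$ differ by the gradient of this linear cost with $e=-2y$. A protocol for the quadratic cost, run twice, thus gives one for the linear cost.} Put $D=\mathrm{diag}\,\rho'(s^0)$. Differentiating the fixed point equation gives
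\begin{equation}
\label{eq:lambda}
\frac{\partial J}{\partial x}=\lambda,\qquad \frac{\partial J}{\partial W}=\lambda\,\rho(s^0)^\top,\qquad\text{where}\quad \lambda:=(\Id-DW^\top)^{-1}e .
\end{equation}
Recurrent Backpropagation \citep{almeida,pineda} computes $\lambda$ in a side network that holds $W^\top$. Equilibrium Propagation \citep{sb1} nudges the network instead. Adding $\beta e$ to the firing rates moves them, to first order in $\beta$, by $\beta\lambda^{\rm EP}$, where
\begin{equation}
\lambda^{\rm EP}:=(\Id-DW)^{-1}e .
\end{equation}
This equals $\lambda$ when $W$ is symmetric.

Much work has gone into the asymmetric case. \citet{vf} use the nudged response as a biased estimate, and \citet{lz} reduce the bias by penalizing asymmetry. \citet{scurria} recover the exact gradient by adding a force built from the antisymmetric part of the Jacobian, which involves the transposed weights. \citet{bosch} give sufficient conditions under which a known map relates a system to its transpose. Other methods learn the feedback weights \citep{akrout}, let the forward weights align with fixed feedback \citep{lillicrap}, or use random perturbations, with a slowdown that grows with the network \citep{werfel}. \citet{baldi} compare the information rates of particular algorithms. We know of no earlier lower bound that covers arbitrary protocols with a side network.

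\subsection{Local Protocols}

Let $W$ be a random $n\times d$ matrix with finite second moments and finite differential entropy $h(W)$. Its row $W_i$ lists the incoming weights of neuron $i$. A \textit{protocol} has three parts.
\begin{itemize}
\item The \textit{memory} $M$ is any random variable jointly distributed with $W$. It represents the side network and all fixed wiring, and it may result from unlimited computation on $W$.
\item An example $e$, independent of $(W,M)$, is presented. The network then produces a record $Z$ of all the signals that its neurons emit.
\item The \textit{estimate} is any function of $(M,e,Z)$.\footnote{A neuron might also use its own weights privately to form its coordinate of the estimate. Announcing that coordinate to a fixed precision adds only a constant to the activity $T$ defined below.}
\end{itemize}
The protocol is \textit{local} if, for every value of $W$, the law of $Z$ has the form
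\begin{equation}
\label{eq:local}
\mathbb P(dz\mid W,M,e)=\prod_{i=1}^n \ell_i(z,W_i,M,e)\;\mu(dz\mid M,e)
\end{equation}
for some functions $\ell_i\geq 0$ and some reference measure $\mu$. This is the rectangle property of communication complexity. Here it expresses that a synapse affects the rest of the network only through its postsynaptic neuron.

Write $I(\cdot\,;\cdot)$ for mutual information and $\TC(W)=\sum_i h(W_i)-h(W)$ for the total correlation of the rows. Logarithms are natural. The \textit{transported information} and the \textit{activity} are
\begin{equation}
S:=\TC(W)+I(W;M),\qquad T:=\frac1n\,I(W;Z\mid M,e).
\end{equation}
A side network of $b$ bits adds at most $b$ to $S$, and wiring that is independent of $W$ adds nothing. Recurrent Backpropagation pays through the second term of $S$. Equilibrium Propagation pays through the first: if the pairs $(W_{ij},W_{ji})$ are independent and Gaussian with correlation $\gamma$, then $\TC(W)=\frac{n(n-1)}4\log\frac1{1-\gamma^2}$.

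\subsection{Examples: Spikes, Forward Passes and Continuous Time}

Suppose that the neurons emit discrete messages, such as spikes. Each message may depend in any way on the sender's weights and private state, on $(M,e)$ and on all earlier messages. Grouping the factors of the likelihood by sender gives Eq.~\ref{eq:local}, and $T$ is at most the number of bits sent per neuron.

In a \textit{forward pass}, a vector $v$ and a noise level $\nu$ are chosen from $(M,e)$ and the earlier signals. The neurons then emit $Wv+\nu\xi$, with $\xi$ standard Gaussian. Any sequence of passes is local. By the Gaussian bound on entropy and Jensen's inequality, each pass contributes to $T$ at most
\begin{equation}
\label{eq:pass}
\frac12\log\Big(1+\E\,\frac{\norm{Wv}^2}{n\nu^2}\Big).
\end{equation}

Finally, let the synaptic currents be $dZ_\tau=Wv_\tau\,d\tau+\nu\,dB_\tau$ for $0\le \tau\le\tau_0$, where $B$ is a Brownian motion. The presynaptic activity $v_\tau\in[-1,1]^n$ may be any function of $(M,e)$ and the past currents. Girsanov's formula gives Eq.~\ref{eq:local} and $T\le \tau_0\,\E\norm{W}^2/(2\nu^2)$. This covers nudges of any size, oscillating nudges, feedback controllers and codes based on temporal derivatives.

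\section{Transposing a Single Layer}
\label{sec:layer}

This section studies the elementary step of backpropagation: given errors $u$ on the $n$ postsynaptic neurons, estimate $W^\top u$. Lower bounds for linear algebra with forward products and no memory are given by \citet{boulle} and \citet{halikias}. The closest result with memory is that of \citet{ckl}. For exact products with an $n\times n$ matrix over $\mathbb F_2$, and between $n$ and $n^2/4$ stored bits, they show that the number of stored bits times the number of entries read is $\Omega(n^3/\log n)$. We borrow their idea of answering many queries with the same memory. Our bound allows arbitrary functions of the rows, and it excludes even a weak correlation with the answer.

\subsection{Lower Bound}

\begin{thm}[Cost of Transposition]
\label{thm:layer}
Assume that $h(W_i)\ge\frac d2\log(2\pi\mathrm e)$ for every $i$. Let $u\in[-1,1]^n$ be a function of the example, and let $\tilde u$ be an independent copy of $u$. Let $r\le n$ be a positive integer with $\E\ip{u}{\tilde u}^2\le n^2/r$. Then the estimate $\widehat\psi$ of any local protocol satisfies
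\begin{equation}
\label{eq:layer}
\E\norm{\widehat\psi-W^\top u}^2\ \ge\ d\,\E\norm{u}^2-7nd\left(\frac{(S+d)(T+d/r)}{d^2}\right)^{1/3}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:layer}. The number $r$ is the effective dimension of the errors. One can take $r=n$ whenever $\E\,uu^\top\preceq\Id$. For standard Gaussian weights, $d\,\E\norm u^2$ is the error of the estimate $0$. Thus, in a square layer with random sign errors, nothing improves on answering $0$ as long as $(S+n)(T+1)=o(n^2)$.

The weights need not be Gaussian or independent. The entropy hypothesis only fixes their scale, so weights of fixed sign are covered. Since $S$ includes $\TC(W)$, the theorem also limits substitutes for symmetry. Any constraint that allows accurate transposition with bounded activity and no side network must tie the rows together by $\Omega(n^2)$ bits.

Here is the idea of the proof. Run the protocol on $k$ examples, with $S/d\ll k\ll d/T$. Each neuron emits too little to reveal much of its row. By locality, the rows remain independent given all the signals, up to a total correlation $S$. A sum of nearly independent uncertain rows is uncertain, and $S$ is too small to cancel the uncertainty in $kd$ such sums.

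\subsection{Wide Layers}

The threshold $ST\approx d^2$ in Theorem~\ref{thm:layer} cannot be improved in general.

\begin{thm}[Sharpness in Wide Layers]
\label{thm:wide}
Let $1\le p\le n$, $d\ge\binom{n+p-1}{p}$ and $0<\varepsilon<1/2$. Let $W$ have independent standard Gaussian entries and let $u$ be uniform on $\{-1,1\}^n$. There is a local protocol with $\E\norm{\widehat\psi-W^\top u}^2\le\varepsilon^2nd$ and
\begin{equation}
S\le C\,\frac{nd}{p}\log\frac n\varepsilon,\qquad T\le C\,\frac{pd}{n}\log\frac n\varepsilon,
\end{equation}
where $C$ is an absolute constant.
\end{thm}

The protocol, given in Appendix~\ref{app:wide}, is a polynomial version of the coded caching scheme of \citet{man}. It saves nothing when $d=n$, where a different idea is needed.

\section{Amplifying a Small Side Network}
\label{sec:amplify}

We now turn to square matrices. A side network of $\delta n^2$ bits can hold a copy of $W^\top$ with signal-to-noise ratio of order $\delta$. Using this copy several times does not help, because its noise is frozen. We store a coarse copy of a different matrix, which contains the weights many times over.

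\subsection{Random Products}

Suppose for a moment that the weight matrix $A$ is orthogonal. Let $O_0,\dots,O_t$ be fixed random rotations and consider
\begin{equation}
\label{eq:word}
F=O_0AO_1A\cdots AO_t=L_jAR_j,\qquad L_j:=O_0A\cdots AO_{j-1},\quad R_j:=O_jA\cdots AO_t .
\end{equation}
For each $j=1,\dots,t$ we have $A^\top=R_jF^\top L_j$, and forward passes suffice to apply $L_j$ and $R_j$. Now replace $F$ by a coarse copy $B$. The $t$ matrices $R_jB^\top L_j$ carry the same signal, while their noises are rotated in different ways. Averaging them multiplies the signal-to-noise ratio by $t$.

For a general matrix, suitably normalized, the identity $A^\top=R_jF^\top L_j$ holds only in expectation. We remove the fluctuations by averaging over many products. Storing their sum is enough, so this takes no extra memory.

\begin{thm}[Transposition by Forward Passes]
\label{thm:amplify}
There is an absolute constant $C$ with the following property. Let $\delta,\varepsilon\in(0,1)$ and $n\ge C/(\delta\varepsilon^2)^2$. There is a local protocol such that, for every $n\times n$ matrix with $\norm W\le1$ and every $u\in\R^n$,
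\begin{equation}
\E\norm{\widehat\psi-W^\top u}^2\le\varepsilon^2\norm u^2 .
\end{equation}
Its memory consists of random wiring independent of $W$ and, on average, at most $\delta n^2$ bits. It makes at most $C\delta^{-3}\varepsilon^{-8}$ forward passes, each contributing at most $C\log(2/(\delta\varepsilon))$ to $T$.
\end{thm}

Appendix~\ref{app:amplify} contains the proof. The number of passes does not depend on $n$. Without a side network, Theorem~\ref{thm:layer} would require an activity of order $n$. At fixed accuracy, the choice $\delta=n^{-1/4}$ gives $n^{7/4}$ bits and $O(n^{3/4})$ passes, so both resources can be reduced by a power of $n$ at once.

\section{The Price of Asymmetry in Recurrent Networks}
\label{sec:main}

We return to the gradient of Eq.~\ref{eq:lambda}. Fix $w\ge0$ and $g,\varphi>0$ with $w+2g<1$. For each $n$ let
\begin{equation}
W=W_0+G,
\end{equation}
where $W_0$ is any deterministic matrix with $\norm{W_0}\le w$, and $G$ has independent $\mathcal N(0,g^2/n)$ entries. The input is any fixed $x$ with $\norm x^2\le n$. The protocol knows $W_0$ and $x$ at no cost. At least $\varphi n$ neurons are outputs, and $e$ is standard Gaussian on them.

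As a benchmark we use the error derivative obtained by ignoring $G$ in the backward direction:
\begin{equation}
\lambda^0:=(\Id-DW_0^\top)^{-1}e .
\end{equation}
Fix $\kappa\in(w+2g,1)$. The event $\Omega=\{\norm G\le\kappa-w\}$ has probability tending to $1$, and the network is contractive on it. Outside $\Omega$ we set $\lambda=\lambda^0=0$.

\begin{thm}[Memory--Activity Tradeoff]
\label{thm:main}
In this setting the following statements hold.
\begin{enumerate}
\item[(i)] For any sequence of local protocols with $(S+n)(T+1)=o(n^2)$, the estimate $\widehat\lambda$ satisfies
\begin{equation}
\label{eq:main}
\E\norm{\widehat\lambda-\lambda}^2\ \ge\ \E\norm{\lambda^0-\lambda}^2-o(n).
\end{equation}
Moreover $\E\norm{\lambda^0-\lambda}^2\ge cg^2n$ for large $n$, where $c>0$ depends only on $\rho$ and $\varphi$.
\item[(ii)] For every $\varepsilon>0$ there is $C=C(\kappa,\varepsilon)$ such that, for all $\delta\in(0,1)$ and $n\ge C/\delta^2$, some local protocol has
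\begin{equation}
S\le\delta n^2,\qquad T\le C\delta^{-3}\log(2/\delta),\qquad \E\norm{\widehat\lambda-\lambda}^2\le\varepsilon^2n .
\end{equation}
The same construction, with the same number of stored bits, achieves this error for every fixed matrix with $\norm W\le\kappa$ and every input.
\end{enumerate}
\end{thm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Since $\E\norm\lambda^2$ is of order $n$, part (i) gives a constant relative error. Together, the two parts show that gradients of any fixed accuracy can be computed with $S=o(n^2)$ if and only if $T$ is allowed to tend to infinity.

Two choices of $W_0$ are of particular interest. If $W_0=0$, then $\lambda^0=e$ on $\Omega$, and this vector vanishes on the hidden neurons. Below the threshold, no protocol does asymptotically better than propagating no error at all. This applies to every code built on the neural activities, including their temporal derivatives.

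If $W_0$ is symmetric, $G$ represents a mismatch between reciprocal synapses. On $\Omega$ we have $\norm{\lambda^{\rm EP}-\lambda}\le2\norm G\norm e/(1-\kappa)^2$, so the mean squared error of plain Equilibrium Propagation is $O(g^2n)$. By part (i), it is within a constant factor of the best protocol below the threshold, uniformly as $g\to0$.

\section{Conclusion}

Recurrent Backpropagation duplicates the weights in a side network, and Equilibrium Propagation duplicates them in reciprocal synapses. We have proved that, with one-way synapses and bounded activity, accurate gradients require a duplication of this size. More activity lowers the requirement at a polynomial rate.

The exact rate for square networks remains open. The activity needed with $\delta n^2$ bits lies between $\delta^{-1}$ and $\delta^{-3}\log(2/\delta)$, and we have closed this gap only for wide layers. Theorem~\ref{thm:main}(i) also assumes many outputs. For a fixed input this cannot be avoided, because with $r$ outputs the map $e\mapsto\lambda$ is described by $rn$ numbers.

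The lower bounds concern gradients and do not exclude learning by other means. They are consistent with rules that align forward and feedback weights during training, since such rules build up $S$. Finally, Theorem~\ref{thm:amplify} is a statement about information. It uses dense fixed wiring and does not count the work of refreshing the memory when the weights change, so we do not propose it as a model of the brain.

\newpage
\appendix
\part*{Appendix}

\section{Cost of Transposition - Proof}
\label{app:layer}

We use the geometric Brascamp--Lieb inequality \citep{ball,barthe} in its entropic form \citep{cce}. Let $\Pi_j$ be orthogonal projections of a Euclidean space, and let $c_j\ge0$ satisfy $\sum_jc_j\Pi_j=\Id$. Then every random vector $X$ with finite second moments and finite entropy satisfies
\begin{equation}
\label{eq:bl}
h(X)\le\sum_jc_j\,h(\Pi_jX),
\end{equation}
where each entropy on the right is computed in the range of $\Pi_j$.

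Put $h_0=\frac d2\log(2\pi\mathrm e)$. The following lemma is related to the entropy power inequalities of \citet{zf} and, for dependent variables, \citet{aras}.

\begin{lem}
\label{lem:bl}
Let $\Gamma$ be a fixed positive semidefinite $n\times n$ matrix and let $Q=\Gamma(\Id+\Gamma)^{-1}$. For any random $n\times d$ matrix $W$ with finite second moments and finite entropy, and any fixed matrix $\overline W$,
\begin{equation}
\E\tr\big[(W-\overline W)^\top\Gamma(W-\overline W)\big]\ \ge\ d\log\det(\Id+\Gamma)-2\,\TC(W)-2\sum_iQ_{ii}\big(h_0-h(W_i)\big).
\end{equation}
\end{lem}

\begin{proof}
Entropy is translation invariant, so we may take $\overline W=0$. Let $R=(\Id+\Gamma)^{-1/2}$, so that $R^2+Q=\Id$. The $i$-th column of $R$ has squared norm $c_i=1-Q_{ii}$. Write it as $\sqrt{c_i}\,v_i$, and let $Q=\sum_jq_jz_jz_j^\top$ be a spectral decomposition. Then
\[
\sum_ic_i\,v_iv_i^\top+\sum_jq_j\,z_jz_j^\top=\Id .
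\]
We apply Eq.~\ref{eq:bl} to $X=R^{-1}W$, with these projections acting on $n\times d$ matrices from the left. The three kinds of entropy that appear are as follows.
\begin{itemize}
\item $h(X)=h(W)+\frac d2\log\det(\Id+\Gamma)$.
\item $v_i^\top X=W_i/\sqrt{c_i}$, which has entropy $h(W_i)-\frac d2\log c_i$.
\item $h(z_j^\top X)\le\frac d2\log(2\pi)+\frac12\E\norm{z_j^\top X}^2$, by comparison with the standard Gaussian density.
\end{itemize}
Furthermore $\sum_jq_j\norm{z_j^\top X}^2=\tr(X^\top QX)=\tr(W^\top\Gamma W)$. Since $-c_i\log c_i\le1-c_i=Q_{ii}$ and $\sum_jq_j=\sum_iQ_{ii}$, we obtain
\[
h(W)+\frac d2\log\det(\Id+\Gamma)\le\sum_i(1-Q_{ii})h(W_i)+h_0\sum_iQ_{ii}+\frac12\E\tr(W^\top\Gamma W).
\]
Rearranging gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
We may assume that $S$ and $T$ are finite. Fix an integer $1\le k\le r$. Draw independent examples $\mathbf e=(e_1,\dots,e_k)$, with associated vectors $u_1,\dots,u_k$. Run the protocol independently on each example, with the same $(W,M)$. Let $\mathbf Z=(Z_1,\dots,Z_k)$ be the records and put $\mathcal G=(M,\mathbf e,\mathbf Z)$.

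First we show that the rows remain almost independent given $\mathcal G$. Let $\pi$ be the product of the laws of the rows. Consider a reference experiment in which $(M,\mathbf e)$ has its true law, $W$ is drawn from $\pi$ independently of $(M,\mathbf e)$, and the same protocol is run. The Kullback--Leibler divergence of the true law of $(W,\mathcal G)$ from the reference law is $\sum_ih(W_i)-h(W\mid M)=S$. By the chain rule, the expected divergence between the two conditional laws of $W$ given $\mathcal G$ is at most $S$. The reference conditional law is a product over rows, by Bayes' rule and Eq.~\ref{eq:local}. The total correlation of a law is its smallest divergence from a product law. Therefore
\begin{equation}
\label{eq:tc}
\sum_ih(W_i\mid\mathcal G)-h(W\mid\mathcal G)\le S .
\end{equation}

Next we bound what is learned about individual rows. Let $I_i(\mathbf e)\ge0$ be the mutual information between $W_i$ and $(M,\mathbf Z)$ for a given value of $\mathbf e$. The records are independent given $(W,M,\mathbf e)$, so $I(W;\mathbf Z\mid M,\mathbf e)\le knT$. By subadditivity of entropy,
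\begin{equation}
\label{eq:rows}
\E\sum_iI_i(\mathbf e)\le\sum_ih(W_i)-h(W\mid\mathcal G)\le S+knT .
\end{equation}

Now let $\alpha>0$ and $\Gamma=\frac\alpha n\sum_ju_ju_j^\top$. Then $0\le Q_{ii}\le\Gamma_{ii}\le\alpha k/n$. Also $\E\tr\Gamma^2\le\alpha^2(k+k^2/r)\le2\alpha^2k$. The inequality $\log(1+z)\ge z-z^2/2$ for $z\geq0$ gives
\[
\E\log\det(\Id+\Gamma)\ge\frac{\alpha k}n\,\E\norm u^2-\alpha^2k .
\]
Apply Lemma~\ref{lem:bl} to the conditional law of $W$ given $\mathcal G$, with $\overline W=\E[W\mid\mathcal G]$, and take expectations. The vector $\overline W^\top u_j$ is the best estimate of $W^\top u_j$ from $\mathcal G$. Hence the left side is at most $\frac{\alpha k}n\E\norm{\widehat\psi-W^\top u}^2$.

On the right side, $Q$ depends only on $\mathbf e$. For given $\mathbf e$, the conditional entropy of $W_i$ averages to $h(W_i)-I_i(\mathbf e)\ge h_0-I_i(\mathbf e)$. With Eq.~\ref{eq:tc} and Eq.~\ref{eq:rows} we get
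\[
\frac{\alpha k}n\,\E\norm{\widehat\psi-W^\top u}^2\ge\frac{\alpha kd}n\,\E\norm u^2-\alpha^2kd-2S-\frac{2\alpha k}n(S+knT).
\]
Dividing by $\alpha k/n$ and optimizing over $\alpha$ yields
\begin{equation}
\label{eq:k}
\E\norm{\widehat\psi-W^\top u}^2\ge d\,\E\norm u^2-nd\left(\sqrt{\frac{8S}{kd}}+\frac{2S}{nd}+\frac{2kT}d\right).
\end{equation}

It remains to choose $k$. Let $\theta^3=(S+d)(T+d/r)/d^2$. If $\theta>1$, the right side of Eq.~\ref{eq:layer} is negative and there is nothing to prove. Otherwise take $k=\lceil\theta d/(T+d/r)\rceil$, which is at most $r$. Then
\[
\frac S{kd}\le\theta^2,\qquad\frac{kT}d\le\theta+\frac Td,\qquad\frac S{nd}+\frac Td\le\theta^3 .
\]
The bracket in Eq.~\ref{eq:k} is thus at most $\sqrt8\,\theta+2\theta+2\theta^3\le7\theta$.
\end{proof}

\section{Sharpness in Wide Layers - Proof}
\label{app:wide}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Let $\eta$ be a small constant multiple of $\varepsilon$. Clip each weight to $[-1/\eta,1/\eta]$ and round it to a multiple of $\eta$. This changes $W^\top u$ by at most $\varepsilon^2nd$ in mean square. After division by $\eta$, the weights are integers of size $O(\varepsilon^{-2})$. It is enough to compute their product with $u$ modulo a sufficiently large integer of order $n/\varepsilon^2$. Each residue takes $O(\log(n/\varepsilon))$ bits.

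Let $d_p=\binom{n+p-1}p$ be the number of monomials of degree $p$ in variables $X_1,\dots,X_n$. Cut the columns into at most $2d/d_p$ blocks of length $d_p$, padding with zeros. Within a block, regard row $i$ as the list of coefficients of a homogeneous polynomial $f_i$ of degree $p$. The memory stores $f=\sum_iX_if_i$. Given $u$, neuron $i$ emits $\partial_uf_i$, where $\partial_u=\sum_ju_j\,\partial/\partial X_j$. The product rule gives the answer:
\[
\sum_iu_if_i=\partial_uf-\sum_iX_i\,\partial_uf_i .
\]
For each block, the memory holds $d_{p+1}=d_p\frac{n+p}{p+1}\le2nd_p/p$ residues, and each neuron emits $d_{p-1}=d_p\frac p{n+p-1}\le pd_p/n$ residues. Summing over the blocks gives the stated costs.
\end{proof}

\section{Transposition by Forward Passes - Proof}
\label{app:amplify}

In this appendix $C$ denotes absolute constants. By rescaling $\delta$ and $\varepsilon$, it is enough to achieve a memory of $C\delta n^2$ bits and an error of $C\varepsilon^2$. We assume that $\norm u=1$ and set
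\[
t=\lceil1/(\delta\varepsilon^2)\rceil,\qquad m=\lceil t/\varepsilon^2\rceil,\qquad N=\lceil\delta n^2\rceil .
\]
Then $2\le t\le\sqrt n$, $m\le2t^2$ and $1/\delta\le t$. The singular values of $W+2\,\Id$ lie in $[1,3]$. Put
\[
\sigma=\norm{W+2\,\Id}_F/\sqrt n\in[1,3],\qquad A=(W+2\,\Id)/\sigma .
\]
Thus $\norm A_F^2=n$, $\norm A\le3$ and $W^\top u=\sigma A^\top u-2u$. It suffices to estimate $A^\top u$.

A \textit{chain} is a product $X=O_0AO_1\cdots AO_p$ with $0\le p\le t$, where the $O_j$ are independent Haar orthogonal matrices.

\begin{lem}
\label{lem:chain}
Let $X$ be a chain or the transpose of a chain, let $Q=X^\top X$, and let $v,v'$ be unit vectors.
\begin{enumerate}
\item[(a)] The entries of $X$ are centered and uncorrelated, with variance $1/n$. In particular $\E Q=\Id$.
\item[(b)] $\E\norm{Xv}^4\le C$ and $\E\ip{v'}{Xv}^4\le C/n^2$.
\item[(c)] There are $0\le\alpha\le C$ and $0\le\beta\le Ct/n$ such that, for every fixed matrix $Y$,
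\[
\E[QYQ]=\alpha Y+\beta\big(Y^\top+(\tr Y)\,\Id\big).
\]
In particular $\E Q^2\preceq Ct\,\Id$.
\end{enumerate}
\end{lem}

\begin{proof}
The transpose of a chain is a chain for $A^\top$, so we only treat chains. Let $H=AA^\top$ and $\chi=\tr(H^2)/n\in[1,9]$. Let $z$ be uniform on the unit sphere.

The law of $X$ is invariant under orthogonal maps on either side. Appending a factor $AO$ therefore multiplies $\E\norm{Xv}^2$ by $\E\norm{Az}^2=1$, and multiplies $\E\norm{Xv}^4$ by
\[
\E\norm{Az}^4=\frac{n+2\chi}{n+2}\le1+\frac{16}n .
\]
Since $t\le n$, this and the invariance give (a) and (b).

The law of the symmetric matrix $Q$ is invariant under orthogonal conjugation. Hence
\[
\E[Q_{ab}Q_{cd}]=\alpha\,\delta_{ab}\delta_{cd}+\beta\,(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),
\]
which is the formula in (c). Here $\alpha=\E[Q_{11}Q_{22}]\ge0$, $\beta=\E Q_{12}^2\ge0$, and $\alpha+2\beta=\E Q_{11}^2\le C$ by (b). We have $\frac1n\E\tr Q^2=\alpha+(n+1)\beta$. After appending $AO$, this quantity becomes
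\[
\tfrac1n\E\tr(QHQH)=\chi\alpha+(n+\chi)\beta .
\]
The increase is $(\chi-1)(\alpha+\beta)\le C$. The value for $p=0$ is $1$, so $(n+1)\beta\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amplify}]
\textit{The memory.} Let $F_1,\dots,F_m$ be independent chains with $t$ factors $A$, and let $F=\sum_aF_a$. Since $\E\norm F_F^2=mn$, the event $\mathcal E=\{\norm F_F^2\le2mn\}$ has probability at least $1/2$.

On $\mathcal E$ we compress $F$ by one-bit Gaussian measurements, as in \citet{pv}. The wiring includes independent standard Gaussian matrices $\Xi_1,\dots,\Xi_N$ and scalars $\zeta_1,\dots,\zeta_N$. We store the signs $b_l$ and reconstruct $B$, where
\[
b_l=\operatorname{sign}\Big(\tr(\Xi_l^\top F)+\zeta_l\sqrt{2mn-\norm F_F^2}\Big),\qquad B=\frac{\sqrt{\pi mn}}N\sum_{l=1}^Nb_l\,\Xi_l .
\]
Given the rotations, the argument of the sign is $\mathcal N(0,2mn)$, so $\E[b_l\Xi_l]=F/\sqrt{\pi mn}$. Regarding $B-F$ as a vector in $\R^{n^2}$, and still conditioning on the rotations, we get
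\begin{equation}
\label{eq:sketch}
\E[B-F]=0,\qquad\mathrm{Cov}(B-F)\preceq\frac{\pi mn}N\,\Id\preceq\frac{\pi m}{\delta n}\,\Id .
\end{equation}

The wiring contains an infinite sequence of independent draws of the rotations. We use the first draw for which $\mathcal E$ holds and store its index in unary, which takes at most two bits on average. Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable. We may therefore carry out the analysis with unconditioned rotations, setting $B=F$ outside $\mathcal E$. We also store $\sigma$ to relative precision $t^{-2}$. The total is at most $C\delta n^2$ bits on average.

\medskip
\textit{The estimate.} Write $F_a=L_jAR_j$ as in Eq.~\ref{eq:word}, omitting the index $a$ from $L_j$ and $R_j$. Define a linear map from matrices to vectors by $\Phi_a(Y)=\sum_{j=1}^tR_jY^\top L_ju$. Our estimate of $A^\top u$ is
\begin{equation}
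\label{eq:split}
\frac1{mt}\sum_a\Phi_a(B)=\frac1{mt}\sum_a\Phi_a(F_a)+\frac1{mt}\sum_{a\ne a'}\Phi_a(F_{a'})+\frac1{mt}\sum_a\Phi_a(B-F).
\end{equation}
It takes $mt(t-1)\le C\delta^{-3}\varepsilon^{-8}$ passes. We first assume that the passes and $\sigma$ are exact.

For $j<k$, let $X=O_jA\cdots AO_{k-1}$, $U=AX$ and $V=XA$. Then $L_j$, $X$ and $R_k$ are independent chains, and
\begin{equation}
\label{eq:middle}
L_k=L_jU,\qquad R_j=VR_k .
\end{equation}

\medskip
\textit{The last two sums in Eq.~\ref{eq:split}.} The Frobenius norm of the linear map $\Phi_a$ is given by
\[
\norm{\Phi_a}_F^2=\sum_{j,k}\ip{L_ju}{L_ku}\tr(R_j^\top R_k).
\]
By Lemma~\ref{lem:chain}(a), each diagonal term has mean $n$. For $j<k$, use Eq.~\ref{eq:middle} and average over $L_j$ and $R_k$, then over $X$. The mean is $\E[(u^\top AXu)\tr(XA)]=\norm{A^\top u}^2/n\le9/n$. Hence $\E\norm{\Phi_a}_F^2\le10\,tn$.

Changing the sign of $O_0$ in the $a$-th chain changes the signs of both $F_a$ and $\Phi_a$. So the $\Phi_a$ are independent and centered. Moreover, the terms of the second sum are uncorrelated unless they have the same unordered pair $\{a,a'\}$. By Lemma~\ref{lem:chain}(a), $\E\norm{\Phi_a(F_{a'})}^2=\E\norm{\Phi_a}_F^2/n\le10\,t$. The second sum, with its prefactor, therefore has mean square at most $20/t\le20\,\varepsilon^2$. By Eq.~\ref{eq:sketch}, the third has mean square at most
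\[
\frac1{(mt)^2}\cdot\frac{\pi m}{\delta n}\cdot10\,mtn=\frac{10\pi}{\delta t}\le10\pi\varepsilon^2 .
\]

\medskip
\textit{The first sum in Eq.~\ref{eq:split}.} Put $P_j=R_jR_j^\top$ and $Q_j=L_j^\top L_j$, which are independent. Then $\Phi_a(F_a)=\sum_jy_j$ with $y_j=P_jA^\top Q_ju$. Lemma~\ref{lem:chain} gives $\E y_j=A^\top u$ and $\E\norm{y_j}^2\le Ct^2$. We claim that
\begin{equation}
\label{eq:cross}
\E\ip{y_j}{y_k}\le Ct\qquad\text{for }j<k .
\end{equation}
Granting this, $\Phi_a(F_a)/t$ has mean $A^\top u$ and mean square at most $Ct$. The average of $m$ independent copies then has mean squared error at most $Ct/m\le C\varepsilon^2$.

To prove Eq.~\ref{eq:cross}, note that $P_j=VP_kV^\top$ and $Q_k=U^\top Q_jU$. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the constants of Lemma~\ref{lem:chain}(c) for $Q_j$ and $P_k$. Averaging over $P_k$ gives
\[
Y:=A\,\E[P_jP_k\mid X]\,A^\top=A\Big(\alpha'VV^\top+\beta'\big(V^2+(\tr V)V\big)\Big)A^\top .
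\]
Averaging $u^\top Q_jYU^\top Q_jUu$ over $Q_j$ then gives
\begin{equation}
\label{eq:three}
\E\ip{y_j}{y_k}=\E\Big[\alpha\,u^\top YU^\top Uu+\beta\,u^\top UY^\top Uu+\beta\tr(YU^\top)\,u^\top Uu\Big].
\end{equation}
Let $v$ be a fixed vector of norm at most $3$. Lemma~\ref{lem:chain}(b) and the triangle inequality give the following bounds in $L^4$:
\[
\norm{Uv},\ \norm{U^\top v},\ \norm{V^\top v}\le C,\qquad\norm U_F,\ \norm V_F,\ |\tr V|\le C\sqrt n,\qquad|u^\top Uu|\le C/\sqrt n .
\]
Lemma~\ref{lem:chain}(c), applied to the chains $OU$ and $VO$ with an extra Haar factor $O$, gives the following bounds in $L^2$:
\[
\norm{U^\top Uv},\ \norm{VV^\top v}\le C\sqrt t,\qquad\norm{V^2}_F\le\norm{VV^\top}_F\le C\sqrt{nt}.
\]
By H\"older's inequality and $t\le\sqrt n$, it follows that in $L^2$
\[
\norm Y_F\le C\sqrt{nt}+\frac{Ct}n\big(\sqrt{nt}+n\big)\le C\sqrt{nt},\qquad\norm{Y^\top u}\le C\sqrt t+\frac{Ct}n\big(\sqrt{nt}+\sqrt n\big)\le C\sqrt t .
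\]
By H\"older's inequality again, the first term of Eq.~\ref{eq:three} is at most $Ct$. Each of the other two is at most $C(t/n)\sqrt{nt}\le Ct$. This proves Eq.~\ref{eq:cross}.

\medskip
\textit{Noisy passes.} We use the noise level $\nu=t^{-3}/\sqrt n$, so that each pass adds a vector of mean square at most $t^{-6}$. Consider the computation of $R_jB^\top L_ju$. The vector $u$, or the noise of a pass, reaches the input of a later pass through one of two kinds of matrices: a chain, or $R_kB^\top L_i$ with $i<k$. The noise of a pass reaches the output through a matrix of the same two kinds.

A chain preserves mean squares. For the second kind, let $v$ be a fixed unit vector and split $B$ into three parts as in Eq.~\ref{eq:split}.
\begin{itemize}
\item $R_kF_a^\top L_i=P_kA^\top X^\top A^\top Q_i$ for a chain $X$ independent of $(P_k,Q_i)$. Applied to $v$, this has mean square at most $Ct^2$.
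\item The other chains contribute at most $m$, by Lemma~\ref{lem:chain}(a).
\item $B-F$ contributes at most $\pi m/\delta$, by Eq.~\ref{eq:sketch}.
\end{itemize}
Hence $\E\norm{R_kB^\top L_iv}^2\le Ct^3$. The noises are centered and independent of each other and of these matrices. Together they add at most $t\cdot Ct^3\cdot t^{-6}\le C\varepsilon^2$ to the mean squared error. The input of every pass has mean square at most $Ct^3$, so by Eq.~\ref{eq:pass} each pass contributes at most $\frac12\log(1+Ct^9)\le C\log t$ to $T$.

Finally, using the stored value of $\sigma$ multiplies each product of at most $t$ factors $A$ by a scalar $1+O(1/t)$. This changes the bounds above by constant factors and adds $O(t^{-2})$ to the mean squared error.
\end{proof}

\section{Memory--Activity Tradeoff - Proof}
\label{app:main}

Here the constants $C$ may depend on $\kappa$. We write $\norm X_2=(\E\norm X^2)^{1/2}$ for a random vector $X$, and $K=(\Id-DW^\top)^{-1}$ on $\Omega$. We use two standard facts about $G$. First, $\mathbb P(\norm G>g(2+z))\le\exp(-nz^2/2)$ for $z>0$ \citep{ds}. Second, the empirical law of the singular values of $G/g$ converges in probability to the density $\sqrt{4-z^2}/\pi$ on $[0,2]$ \citep{mp}.

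Theorem~\ref{thm:layer} does not apply directly to $G^\top\lambda$, because $\lambda$ depends on $G$. We remove this dependence by a cavity argument.

\begin{lem}
\label{lem:cavity}
Let $\psi=G^\top\lambda$ and $\mathcal F=(M,e,Z)$. For local protocols with $(S+n)(T+1)=o(n^2)$, we have $\norm{\E[\psi\mid\mathcal F]}_2^2=o(n)$.
\end{lem}

\begin{proof}
Fix an integer $q$ and a number $b\ge1/(1-\kappa)$. Split the column indices into $q$ blocks, of sizes between $n/(2q)$ and $2n/q$. Consider one block $\Lambda$, of size $d$, with coordinate projection $\Pi$. Let $G_\Lambda$ be the corresponding $n\times d$ submatrix, so that $\psi_\Lambda=G_\Lambda^\top\lambda$.

Put $G'=G-G\Pi$ and $W'=W_0+G'$. The event $\{\norm{G'}\le\kappa-w\}$ contains $\Omega$. On it, define $s',D',K'$ for the network $W'$ as $s^0,D,K$ are defined for $W$. Outside it, let $K'=0$. Put $\lambda'=K'e$. All these objects are independent of $G_\Lambda$.

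\medskip
\textit{Replacing $\lambda$ by $\lambda'$.} On $\Omega$ we have $s^0-s'=W'(\rho(s^0)-\rho(s'))+G\Pi\rho(s^0)$. Hence
\[
\norm{D-D'}_F\le\norm{s^0-s'}\le\sqrt d/(1-\kappa).
\]
The resolvent identity gives
\[
\lambda-\lambda'=K'\big[(D-D')W^\top+D'\Pi\,G^\top\big]Ke .
\]
The matrices $D-D'$ and $D'\Pi$ are diagonal, with squared Frobenius norm at most $Cd$. The matrices $W^\top K$ and $G^\top K$ have bounded operator norm. None of them depends on $e$, and $\E\,ee^\top\preceq\Id$. So on $\Omega$,
\[
\E\big[\norm{G_\Lambda^\top(\lambda-\lambda')}^2\mid G\big]\le Cd\,\max_i\norm{G_\Lambda^\top K'_{\cdot i}}^2,
\]
where $K'_{\cdot i}$ is the $i$-th column of $K'$. Given $G'$, each vector $G_\Lambda^\top K'_{\cdot i}$ has $d$ independent centered Gaussian coordinates of variance at most $C/n$. The expected maximum is therefore at most $C(d+\log n)/n$. The complement of $\Omega$ contributes at most $Cn\,\E[\norm G^2\mathbf 1_{\Omega^c}]=o(n)$. Thus
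\begin{equation}
\label{eq:cav1}
\norm{\psi_\Lambda-G_\Lambda^\top\lambda'}_2^2\le Cn/q^2+o(n).
\end{equation}

\medskip
\textit{Clipping.} Let $u$ be the vector $\lambda'/b$ with each coordinate clipped to $[-1,1]$. Given $G'$, the coordinates of $\lambda'$ are centered Gaussians of bounded variance. So $\E\norm{\lambda'-bu}^2\le\sum_i\E(\lambda_i')^4/b^2\le Cn/b^2$. By independence from $G_\Lambda$,
\begin{equation}
\label{eq:cav2}
\norm{G_\Lambda^\top(\lambda'-bu)}_2^2\le Cd/b^2 .
\end{equation}
Given $G'$, the vector $u$ is an odd $1$-Lipschitz function of $e$. It is therefore centered, and the Gaussian Poincar\'e inequality gives $\E[uu^\top\mid G']\preceq\Id$.

\medskip
\textit{Applying Theorem~\ref{thm:layer}.} Condition on $G'$. The protocol is then local for the standard Gaussian matrix $\sqrt n\,G_\Lambda/g$. Its two costs have averages
\[
I(G_\Lambda;M\mid G')\le S,\qquad\tfrac1nI(G_\Lambda;Z\mid M,e,G')\le T,
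\]
by the chain rule. Apply Theorem~\ref{thm:layer} with $r=n$, taking the conditional expectation as the estimate. Its error is the mean square of the target minus the mean square of the estimate. The cube root in Eq.~\ref{eq:layer} is concave in $(S,T)$, so averaging over $G'$ gives
\begin{equation}
\label{eq:cav3}
\norm{\E[G_\Lambda^\top u\mid\mathcal F]}_2^2\le\norm{\E[G_\Lambda^\top u\mid\mathcal F,G']}_2^2\le7g^2d\left(\frac{(S+d)(T+1)}{d^2}\right)^{1/3}=o(n).
\end{equation}

Combining Eq.~\ref{eq:cav1}, Eq.~\ref{eq:cav2} and Eq.~\ref{eq:cav3}, and summing over the $q$ blocks, we find
\[
\limsup_{n\to\infty}\ \frac1n\norm{\E[\psi\mid\mathcal F]}_2^2\le C\Big(\frac1q+\frac1{b^2}\Big).
\]
Letting $q$ and $b$ tend to infinity proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $\eta\in(0,1)$. Let $\widehat D$ be $D$ with its entries rounded down to multiples of $\eta$, and let $\widehat D=0$ outside $\Omega$. Add $\widehat D$ to the memory. This raises $S$ by at most $n\log(1+1/\eta)$ and preserves locality. It does not raise $T$, because $\widehat D$ is a function of $W$. So Lemma~\ref{lem:cavity} applies to the enlarged $\mathcal F$.

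The matrix $\widehat K=(\Id-\widehat DW_0^\top)^{-1}$ is a function of $\mathcal F$. On $\Omega$, the equations $\lambda=e+DW_0^\top\lambda+D\psi$ and $\lambda^0=e+DW_0^\top\lambda^0$ give
\[
\norm{\lambda-\widehat Ke-\widehat K\widehat D\psi}\le C\eta\norm e,\qquad\norm{\lambda^0-\widehat Ke}\le C\eta\norm e .
\]
Outside $\Omega$ both left sides are at most $C\norm e$. By Lemma~\ref{lem:cavity}, $\norm{\E[\lambda\mid\mathcal F]-\lambda^0}_2\le(C\eta+o(1))\sqrt n$. Since $\widehat\lambda$ is a function of $\mathcal F$,
\[
\norm{\widehat\lambda-\lambda}_2\ge\norm{\E[\lambda\mid\mathcal F]-\lambda}_2\ge\norm{\lambda^0-\lambda}_2-(C\eta+o(1))\sqrt n .
\]
As $\norm{\lambda^0-\lambda}_2\le C\sqrt n$ and $\eta$ is arbitrary, Eq.~\ref{eq:main} follows.

We now bound the benchmark error from below. On $\Omega$,
\[
\lambda-\lambda^0=(\Id-DW_0^\top)^{-1}DG^\top Ke .
\]
The singular values of $K$ and of $(\Id-DW_0^\top)^{-1}$ are at least $1/2$. Since $\norm{s^0}\le2\sqrt n$, at most $\varphi n/4$ neurons have $|s^0_i|>4/\sqrt\varphi$. Call them saturated. The other neurons have $D_{ii}\ge c_1$, where $c_1>0$ depends only on $\rho$ and $\varphi$. With probability tending to $1$, at most $\varphi n/4$ singular values of $G$ are below $\varphi g/4$.

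Consider the vectors $v$ supported on the outputs such that $Kv$ is orthogonal to these small singular directions of $G^\top$, and $G^\top Kv$ vanishes on the saturated neurons. They form a subspace of dimension at least $\varphi n/2$. On it, the linear map $e\mapsto\lambda-\lambda^0$ multiplies norms by at least $c_1\varphi g/16$. Averaging over $e$ and then over $G$ gives $\E\norm{\lambda-\lambda^0}^2\ge cg^2n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
One bit of memory records whether $\Omega$ holds. If it does not, the protocol returns $0$. So fix $W$ with $\norm W\le\kappa$. Let $0<\eta\le(1-\kappa)/2$, and choose an integer $P$ with $((1+\kappa)/2)^P\le\eta$.

In the first phase, start from $\widehat s=x$ and apply $P$ times the update $\widehat s\leftarrow x+W\rho(\widehat s)+\eta\xi$. Each update is a forward pass. By contraction, $\norm{\widehat s-s^0}_2\le C\eta\sqrt n$. Hence $\widehat D=\mathrm{diag}\,\rho'(\widehat s)$ satisfies $\E\norm{\widehat D-D}_F^2\le C\eta^2n$. Let $\lambda^*=(\Id-\widehat DW^\top)^{-1}e$. Then
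\[
\lambda^*-\lambda=(\Id-\widehat DW^\top)^{-1}(\widehat D-D)W^\top Ke .
\]
Since $e$ is independent of $\widehat D$ and $\E\,ee^\top\preceq\Id$, we get $\norm{\lambda^*-\lambda}_2\le C\eta\sqrt n$.

In the second phase, use $P$ independent copies of the protocol of Theorem~\ref{thm:amplify}, with parameters $\delta/(2P)$ and $\eta$. Start from $\lambda^{(0)}=0$ and set $\lambda^{(p+1)}=e+\widehat D\,\widehat\psi^{(p)}$, where $\widehat\psi^{(p)}$ is the estimate of $W^\top\lambda^{(p)}$ given by a fresh copy. For fixed $W$, that copy is independent of $\lambda^{(p)}$. Therefore
\[
\norm{\lambda^{(p+1)}-\lambda^*}_2\le(\kappa+\eta)\norm{\lambda^{(p)}-\lambda^*}_2+\eta\norm{\lambda^*}_2 .
\]
It follows that $\widehat\lambda=\lambda^{(P)}$ satisfies $\norm{\widehat\lambda-\lambda}_2\le C\eta\sqrt n$. We choose $\eta$ so that $C\eta\le\varepsilon$.

The memory holds at most $1+\delta n^2/2\le\delta n^2$ bits on average. The rows of $W_0+G$ are independent, so $S\le\delta n^2$. The numbers $P$ and $\eta$ depend only on $\kappa$ and $\varepsilon$. Adding Eq.~\ref{eq:pass} over the passes of both phases gives $T\le C(\kappa,\varepsilon)\,\delta^{-3}\log(2/\delta)$.
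\end{proof}

\end{document}
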